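# How Many Tokens Survive Frayed RoPE? Exact Exponents for One Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

On long inputs, Rotary Positional Embedding (RoPE) disperses keys and queries around the origin. Wertheimer et al. (2026) argue that this harms retrieval and that length generalization requires their clusters to stay separated. We determine how much retrieval survives complete dispersal in one attention layer whose keys and queries depend only on token identity. The layer has $H\ge3$ heads of dimension $d$, and all planes rotate at rationally independent frequencies shared by the heads. A token is retrieved when some head scores it above every other token at every distance.

For fixed $H$, the largest vocabulary retrievable from all distances has size $\Theta_H(d^{\kappa_H})$. The exponent is $\kappa_H=\lfloor D_H\rfloor+1$, where $D_H=\Theta(\sqrt H)$ is a discrepancy constant of complex matrices. For $d^v$ tokens with $v$ fixed and $d$ large, the optimal fraction of failed distances is zero if $v<\kappa_H$ and $\Theta_{H,v}(d^{-(H-1)/4})$ if $v>\kappa_H$. The impossibility results allow arbitrary norms, precision and temperature. We also construct a fully rotary layer, without a sink token, that retrieves at every length and whose readout is exactly zero when nothing matches.

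## 1 Introduction

RoPE (Su et al., 2024) encodes position by rotating pairs of key and query channels. Wertheimer et al. (2026) give a geometric account of its failure on long inputs. In trained models, keys and queries occupy separated clusters, which lets a sink token absorb attention by default. Rotation eventually merges the clusters. For a rank-one cloud with suitably regular norms, they prove that the stable rank grows by a limiting factor between $2$ and $d$.

They propose two necessary criteria for length generalization: some cluster separation must persist, and its limiting value must be reached during training. Their method, RoPE-ID, secures the first by leaving half of the channels unrotated. They expect distant retrieval to be difficult when every channel rotates, and their experiments agree. This leaves open what the best weights could achieve without unrotated channels.

We answer that question for one layer with token-dependent keys and queries. Over a long context, a distractor appears at essentially every phase, while the sought token appears at only one. Several heads can try several phases, so the problem is to cover a high-dimensional torus with few heads. Discrepancy theory determines how well this can be done.

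For $H\ge3$ heads sharing rationally independent frequencies, we prove three matching pairs of bounds (Theorem 4).

1. For fixed $H$, the error-free capacity is $\Theta_H(d^{\kappa_H})$.
2. For a vocabulary of any fixed polynomial degree above $\kappa_H$, the optimal error has order $d^{-(H-1)/4}$.
3. For growing $H\le(d/2)^{2/3-\delta}$, with $\delta>0$ fixed, the capacity is $d^{\Theta(\sqrt H)}$.

Our constructions show that cluster separation is unnecessary for this task. Our impossibility results give the cost of rotating every channel, since one head with two unrotated channels has unbounded capacity in the same model. We also show that dispersal drives this cost. If frequencies are repeated equally, so that the largest stable-rank factor falls from $d$ to $\sigma$, the capacity for fixed $H$ has order $\sigma^{\kappa_H}e^{\Theta_H(d/\sigma)}$ (Theorem 5).

## 2 Background and Related Work

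**Position Encoding.** Write $d=2m$ and identify each rotation plane with $\mathbb C$. At distance $t$, RoPE gives a query and key $q,k\in\mathbb C^m$ the logit
$$\operatorname{Re}\sum_{j=1}^m q_j\overline{k_j}\,e^{it\theta_j}.$$
Call the frequencies *decorrelated* if $2\pi,\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$. Let $\mathbb T$ be the unit circle. Weyl's theorem then says that $z(t)=(e^{it\theta_j})_j$ is equidistributed in $\mathbb T^m$. In particular, visits to an open set have lower density at least its measure, and visits to a closed set have upper density at most its measure.

The usual schedule $\theta_j=B^{-(j-1)/m}$ is decorrelated whenever the integer $B\ge2$ is not a perfect power. Indeed, $x^m-B$ is then irreducible by Capelli's theorem, and $\pi$ is transcendental. This covers the bases $500{,}000=2^5\cdot5^6$ and $652=2^2\cdot163$ considered by Wertheimer et al.

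**Retrieval under RoPE.** The closest theorem we know is Theorem 6.1 of Barbero et al. (2025): one head with one rotation plane cannot attend reliably to a target in arbitrarily long contexts. They also observe that shifting phases selects a preferred distance, an idea we use across heads.

Chiang and Yogatama (2025) find experimentally that fast planes contribute little to distant retrieval. Du et al. (2026) and Wu et al. (2026) study reversals of score order under rotation. Urrutia et al. (2026) construct retrieval heads for a prescribed maximum length. Jerad et al. (2026) characterize finite-precision models with periodic rotations, using unrotated channels to look arbitrarily far back. We know of no earlier determination of all-distance capacity in terms of both dimension and head count.

**Discrepancy and Codes.** We use the following theorem of Spencer (1985). For every real $H\times s$ matrix $A$ with entries in $[-1,1]$, some $x\in\{\pm1\}^s$ satisfies $\|Ax\|_\infty\le C\sqrt H$. The constant $C$ is absolute and $s$ is arbitrary.

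Our keys are superimposed codes in the style of Kautz and Singleton (1964). Counting tokens by small identifying sets follows the approach to cover-free families of Erdős, Frankl and Füredi (1985). Our error bound is related to the reverse Littlewood–Offord theorem of Beck (1983), which bounds from below the probability that a random signed sum is short. We need a one-sided version for random phases that works arbitrarily close to the discrepancy threshold. Its proof starts from the standard Fourier method for concentration functions, due to Esseen.

## 3 Analysis

This section limits what any choice of weights can do. Proofs are in Appendix A.

### 3.1 Visible and Buried Tokens

A *layer* has a vocabulary $[V]$ and arbitrary vectors $q_{h,a},k_{h,a}\in\mathbb C^m$ for every head $h\in[H]$ and token $a\in[V]$. Write $w\cdot z=\sum_jw_jz_j$ and define
$$w_h(a,b)=\big(q_{h,a,j}\overline{k_{h,b,j}}\big)_{j\le m},\qquad f_h(a,b,t)=\operatorname{Re}\big(w_h(a,b)\cdot z(t)\big).$$
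A context $x_1,\dots,x_n$ is indexed by distance from the query. For query $a$, head $h$ gives position $t$ weight proportional to $\exp(\beta f_h(a,x_t,t))$. The inverse temperature $\beta\ge0$ may depend on $h$ and $n$. If $a$ occurs exactly once, that occurrence is the *needle*.

With decorrelated frequencies and $V\ge2$, the supremum of the distractor logits is
$$M_h(a)=\max_{b\ne a}\|w_h(a,b)\|_1 .$$
We use two notions.

- Token $a$ is **visible** at distance $t$ if some head satisfies $f_h(a,a,t)>f_h(a,b,t')$ for all $b\ne a$ and all $t'\ge1$.
- Token $a$ is **buried** at distance $t$ if every head satisfies $f_h(a,a,t)<M_h(a)$ or $f_h(a,a,t)=M_h(a)=0$.

Our constructions produce visible tokens, and our impossibility results produce buried ones.

**Lemma 1.** *If $a$ is visible at $t$, then for each $n\ge t$ some head gives the needle weight tending to $1$ as $\beta\to\infty$, uniformly over the other tokens of the context.*

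*If the frequencies are decorrelated and $a$ is buried at $t$, then it is not visible there. Moreover, fill the other positions independently and uniformly from $[V]\setminus\{a\}$. Almost surely, every head gives the needle weight $O(1/n)$, uniformly in $\beta\ge0$.*

Thus a bounded change to the value of a buried needle has vanishing effect on any fixed Lipschitz readout. Adding a sink only lowers the needle's weight.

The **capacity** $\operatorname{Cap}(m,H)$ is the largest $V$ for which some layer makes every token visible at every distance. All our bounds are uniform over the frequencies to which they apply.

### 3.2 A Discrepancy Perspective on Heads

Call $U\in\mathbb C^{H\times s}$ *admissible* if its entries have modulus at most $1$. Define
$$D_H=\sup_{s\ge1}\ \sup_{U\text{ admissible}}\ \min_{z\in\mathbb T^s}\ \max_{h\le H}\operatorname{Re}(Uz)_h,\qquad \kappa_H=\lfloor D_H\rfloor+1 .$$
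This is the largest logit that $H$ heads can jointly guarantee at all phases, when each plane contributes at most one unit.

**Lemma 2.** *For $H\ge3$, the supremum is attained and*
$$\max\Big\{\tfrac12,\sqrt{\lfloor H/4\rfloor/2}\Big\}\le D_H\le C\sqrt H .$$
*Moreover, $\kappa_3=1$.*

Actual heads may weight their planes very unevenly. Let $T_R(w)$ be the sum of the $R$ largest moduli of the entries of $w$, padding with zeros if needed. For an integer $R>D_H$, put
$$g=\min\{1,R-D_H\},\qquad \varepsilon=\frac{g^2}{512RH^4}.\tag{1}$$
At some phase, every head scores less than its best $R$ planes could supply alone.

**Lemma 3.** *For any $w_1,\dots,w_H\in\mathbb C^s$, some $z\in\mathbb T^s$ satisfies $\operatorname{Re}(w_h\cdot z)\le(1-2\varepsilon)T_R(w_h)$ for all $h$.*

To survive that phase, a token must be identifiable from $R$ planes. Call $a$ *isolated* in head $h$ if $M_h(a)<(1-\varepsilon)T_R(w_h(a,a))$.

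**Lemma 4.** *At most $m^R(3/\varepsilon)^{2R}$ tokens are isolated in any one head.*

Together, these lemmas bound the capacity.

**Theorem 1.** *Let the frequencies be decorrelated, let $H\ge3$, and let $R>D_H$ be an integer. With $\varepsilon$ as in (1),*
$$\operatorname{Cap}(m,H)\le Hm^R(3/\varepsilon)^{2R}.$$
*In particular, $\operatorname{Cap}(m,H)\le C_Hm^{\kappa_H}$ and $\operatorname{Cap}(m,H)\le(mH)^{C\sqrt H}$, with $C$ absolute.*

### 3.3 How Often Retrieval Fails

Lemma 3 supplies one bad point of an $m$-dimensional torus. A neighborhood of that point can have exponentially small measure. To show that failure is much more frequent, we prove that all but a bounded number of planes can cancel by chance.

**Lemma 5.** *For $H\ge3$ and $0<\eta<1$, there are an integer $N\ge1$ and a constant $c>0$, depending only on $H$ and $\eta$, with the following property. Let $U$ be admissible, with rows of Euclidean norm at most $A$, where $A\ge1$. Then some set $J$ of at most $N$ columns satisfies, for uniform $z$,*
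$$\Pr\Big[\max_h\operatorname{Re}\sum_{j\notin J}U_{hj}z_j\le\eta\Big]\ge cA^{-(H-1)} .$$

Lemma 3 handles the columns in $J$ at a constant cost in probability. A ranking argument shows that, after normalizing by the distractor logits, at least half of the tokens have $A=O_H(m^{1/4})$.

**Theorem 2.** *For each $H\ge3$ there are $c_H,C_H>0$ such that the following holds. In every layer with decorrelated frequencies and $V\ge C_Hm^{\kappa_H}$, at least half of the tokens are each buried on a set of distances of lower density at least*
$$c_H\,m^{-(H-1)/4}.$$

## 4 Method

Rotation preserves the set of planes on which a key is nonzero. We therefore store token identity in that set and use the heads to cover the unknown phases.

Choose $s$ disjoint groups of $p$ planes, a code $\mathcal C\subseteq[p]^s$, and an admissible $U\in\mathbb C^{H\times s}$. Each codeword is a token and selects one plane from each group.

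- Its key is $1$ on the selected planes and $0$ elsewhere, in every head.
- Its query in head $h$ is $U_{hl}$ on the plane selected from group $l$, and $0$ elsewhere.

If distinct codewords agree in at most $r$ places, every distractor logit is at most $r$. The needle logits are the coordinates of $\operatorname{Re}(Uz)$, where $z$ lists the phases of the selected planes. Three choices of $\mathcal C$ and $U$ match the bounds of Section 3.

**Theorem 3.** *Let $H\ge3$.*

*(a) For any frequencies, $\operatorname{Cap}(m,H)\ge\max\{m,c_Hm^{\kappa_H}\}$, with $c_H>0$.*

*(b) For any frequencies, $H\ge8$ and $m>H^{3/2}$, there is a layer with at least*
$$\big(m/H^{3/2}\big)^{\lfloor\sqrt{H/8}\rfloor}$$
*tokens in which every token is visible at every distance, with logit gap at least $1$.*

*(c) For decorrelated frequencies and any $v>0$, there is a layer with at least $m^v$ tokens in which each token is visible outside a set of distances of upper density at most $C_{H,v}m^{-(H-1)/4}$.*

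If $D_H$ is an integer, the gap in (a) need not be uniform over distances. Part (b) has a uniform gap and supports the following readout.

### 4.1 Implementation

Heads that miss the needle attend to irrelevant tokens. We discard their output by checking what they retrieved.

Give the tokens distinct labels $\lambda(a)\in\{0,1\}^L$, where $L=\lceil\log_2V\rceil$. Suppose position $t$ carries a bit $y_t$, and use $(\lambda(x_t),y_t)$ as its value vector. If head $h$ returns $(\bar\lambda_h,\bar y_h)$, output
$$Y=\sum_{h=1}^H\operatorname{ReLU}\big(\bar y_h-\|\bar\lambda_h-\lambda(a)\|_1\big).$$
A ReLU network with two hidden layers computes $Y$ from the head outputs and the query's label.

**Proposition 1.** *Use the layer of Theorem 3(b) with $\beta\ge\ln(2(L+1)n)$, on any context of length $n$ containing $a$ at most once. If $a$ is absent or carries the bit $0$, then $Y=0$. If it carries the bit $1$, then $Y\ge1/2$.*

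The temperature factor used with RoPE-ID grows as $(\ln n)^2$, so a fixed multiple of it meets this condition at all lengths.

If no frequency is a multiple of $2\pi$, every rotated key and query has time average zero. No hyperplane then separates their orbits with positive margin. The layer nevertheless performs both retrieval and the null operation usually assigned to a sink.

## 5 Results

Define the error of a layer as the upper density of distances at which a token is not visible, averaged over tokens. Let $\operatorname{Err}(m,H,V)$ be its infimum over layers.

**Theorem 4.** *Let the frequencies be decorrelated and $H\ge3$.*

*(i) For fixed $H$, $\operatorname{Cap}(m,H)=\Theta_H(m^{\kappa_H})$.*

*(ii) For fixed $H$ and $v>0$, and all sufficiently large $m$,*
$$\operatorname{Err}(m,H,\lceil m^v\rceil)=\begin{cases}0,&v<\kappa_H,\\ \Theta_{H,v}\big(m^{-(H-1)/4}\big),&v>\kappa_H.\end{cases}$$

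*(iii) For fixed $\delta>0$ and $H\le m^{2/3-\delta}$, $\ln\operatorname{Cap}(m,H)=\Theta_\delta(\sqrt H\ln m)$.*

**Repeated Frequencies** connect capacity to stable rank. Suppose $G$ decorrelated frequencies are each used on $m/G$ planes. The orbit of a vector then spans at most $2G$ real dimensions. It is asymptotically isotropic in $2G$ dimensions when the frequencies receive equal energy. The largest limiting stable-rank factor of a rank-one cloud is therefore $\sigma=2G$. The case $G=m$ gives the factor $d$ of Wertheimer et al.

**Theorem 5.** *For $H\ge3$ and $G$ decorrelated frequencies, each used on $m/G$ planes,*
$$c_H\,G^{\kappa_H}e^{c_Hm/G}\le\operatorname{Cap}(m,H)\le G^{\kappa_H}e^{C_Hm/G},$$
*where $c_H,C_H>0$ depend only on $H$.*

The table compares these regimes for fixed $H\ge3$. Its last row follows by assigning distinct unit vectors in an unrotated plane as both keys and queries.

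| Frequencies | Order of capacity |
|---|---|
| All decorrelated | $d^{\kappa_H}$ |
| $\sigma/2$ decorrelated, equally repeated | $\sigma^{\kappa_H}e^{\Theta_H(d/\sigma)}$ |
| One irrational rotation on every plane | $e^{\Theta_H(d)}$ |
| At least one unrotated plane | Unbounded |

## 6 Discussion

With all planes decorrelated, one layer can still retrieve exactly at every length, but only from a polynomial vocabulary when its head count is fixed. Reaching degree $k$ takes $\Theta(k^2)$ heads. Above the threshold, each additional head improves the optimal error exponent by exactly $1/4$.

These results distinguish two roles of the unrotated channels in RoPE-ID. They can hold the clusters apart, and they can compare token identities. Adding a common offset to all non-sink logits leaves a buried needle buried, so the gain in capacity comes from the second role.

The results have several limits.

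- They concern representability in one layer. They do not address training, or deeper models whose keys depend on context.
- The impossibility results are asymptotic in length and give no bound on the first failure.
- They require rational independence, which fails for base $10{,}000$ when $m$ is even.
- The constants depending on $H$ are not optimized, and we determine $D_H$ numerically only up to a constant factor.

## A Appendix

Probabilities on a torus refer to independent uniform phases. Inequalities between real vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

### A.1 Upper Bounds on Capacity

**Proof of Lemma 1.** There are finitely many contexts of length $n$, so a visible needle has a positive logit gap uniformly over them. This proves the first claim.

Suppose $a$ is buried at $t$. Fix $h$ and choose $b$ attaining $M_h(a)$. If $f_h(a,a,t)<M_h(a)$, the set
$$\{z:\operatorname{Re}(w_h(a,b)\cdot z)>f_h(a,a,t)\}$$
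is open and nonempty. Otherwise the needle logit and all distractor logits are zero. In both cases $f_h(a,b,t')\ge f_h(a,a,t)$ on a set of $t'$ of positive lower density. Hence $a$ is not visible at $t$.

By the strong law of large numbers, almost surely $\Omega(n)$ of the first $n$ positions lie in this set and contain $b$. Each receives at least the needle's weight, for every $\beta\ge0$. ∎

**Proof of Lemma 2.**

**Attainment.** Suppose two columns satisfy $\|u-u'\|_\infty\le1$. Replace them by the single column $u-u'$. The matrix remains admissible. The replacement amounts to requiring opposite phases on those columns, so it cannot decrease the minimum over $z$.

We may therefore assume that all columns are at mutual distance greater than $1$. Volume comparison in $\mathbb C^H$ bounds their number by $9^H$. After padding with zero columns, we are maximizing a continuous function on a compact set.

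**Bounds.** Applying Spencer's theorem to $\operatorname{Re}U$ gives $D_H\le C\sqrt H$. Repeating rows shows that $D_H$ is nondecreasing. The single column of cube roots of unity gives $D_3\ge1/2$.

For $s\ge1$, consider the matrix with $4s$ rows
$$U_{(\nu,\rho),l}=i^\rho e^{2\pi i\nu l/s},\qquad 0\le\nu,l<s,\quad 0\le\rho<4.\tag{2}$$
For each $z\in\mathbb T^s$, Parseval's identity gives a $\nu$ with $|\sum_le^{2\pi i\nu l/s}z_l|\ge\sqrt s$. Some $\rho$ then gives real part at least $\sqrt{s/2}$. For $H\ge4$, take $s=\lfloor H/4\rfloor$.

**Three heads.** Let $U$ attain $D_3$, and take an extreme point of
$$\{z\in\mathbb C^s:\ \|z\|_\infty\le1,\ \operatorname{Re}(Uz)=0\}.$$
At most one coordinate has modulus below $1$, because two would provide four real degrees of freedom against three equations.

If such a coordinate is nonzero, move it radially to the circle, a distance less than $1$. If it is zero, give it a phase at which none of its three contributions equals $1$. All three logits are now below $1$, so $D_3<1$. ∎

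**Proof of Lemma 3.** Pad with zeros so that $s\ge R$.

**Clipping.** Let $\tau_h$ be the $R$-th largest modulus in $w_h$. Write $w_h=y_h+e_h$, where $y_h$ is obtained by clipping moduli at $\tau_h$ and preserving arguments. Then
$$\|e_h\|_1=T_R(w_h)-R\tau_h .$$
Apply the definition of $D_H$ to the rows $y_h/\tau_h$, using a zero row when $\tau_h=0$. This gives $z$ with $\operatorname{Re}(y_h\cdot z)\le D_H\tau_h$ for all $h$.

**Misaligning the largest entries.** For each nonzero $w_h$, choose a coordinate $j_h$ of largest modulus. Multiply the at most $H$ chosen coordinates of $z$ by a common factor $e^{i\alpha}$, with $0\le\alpha\le g/(2H)$. This increases $\operatorname{Re}(y_h\cdot z)$ by at most $g\tau_h/2$.

For each $h$, the values of $\alpha$ that put the argument of $w_{h,j_h}z_{j_h}$ within $g/(8H^2)$ of zero have measure at most $g/(4H^2)$. Some $\alpha$ avoids all these sets. Put $\xi=g^2/(256H^4)$. Since $1-\cos x\ge x^2/4$ on $[0,1]$, the resulting $z$ satisfies
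$$\operatorname{Re}(e_h\cdot z)\le\|e_h\|_1-\xi(\|w_h\|_\infty-\tau_h).$$

Adding the two parts and using $\xi\le g/2$ gives
$$\operatorname{Re}(w_h\cdot z)\le T_R(w_h)-\tfrac g2\tau_h-\xi(\|w_h\|_\infty-\tau_h)\le T_R(w_h)-\xi\|w_h\|_\infty .$$
Finally, $\|w_h\|_\infty\ge T_R(w_h)/R$ and $\xi/R=2\varepsilon$. ∎

**Proof of Lemma 4.** Drop the head index. For an isolated token $a$, put $T_a=T_R(w(a,a))>0$. Choose a set $S$ of $\min\{R,m\}$ planes attaining this sum. There are at most $m^R$ possible sets. Fix one and consider the tokens assigned to it.

Choose unit numbers $\omega_{a,j}$ with $\omega_{a,j}w(a,a)_j=|w(a,a)_j|$. On $\mathbb C^S$, define the real linear functional
$$F_a(x)=\frac1{T_a}\operatorname{Re}\sum_{j\in S}\omega_{a,j}q_{a,j}\overline{x_j}.$$
Then $F_a(k_a)=1$, while $|F_a(k_b)|<1-\varepsilon$ for $b\ne a$.

In the seminorm $\max_a|F_a(x)|$, the restricted keys lie in the unit ball and have mutual distances greater than $\varepsilon$. The quotient by its kernel has real dimension at most $2R$. Volume comparison bounds the number of these keys by $(1+2/\varepsilon)^{2R}\le(3/\varepsilon)^{2R}$. ∎

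**Proof of Theorem 1.** If $V>Hm^R(3/\varepsilon)^{2R}$, some token $a$ is isolated in no head. Put $w_h=w_h(a,a)$. Lemma 3 gives $z$ such that every head with $w_h\ne0$ satisfies
$$\operatorname{Re}(w_h\cdot z)\le(1-2\varepsilon)T_R(w_h)<M_h(a).$$
The strict inequalities hold on an open set, which contains some $z(t)$. Heads with $w_h=0$ satisfy the condition for burial automatically. Hence $a$ is buried at $t$.

Taking $R=\kappa_H$ gives the first stated consequence. For the second, take $R=\kappa_H+1=O(\sqrt H)$, so that $g=1$ and $1/\varepsilon$ is polynomially bounded in $H$. ∎

### A.2 The Density of Failed Distances

We begin with a small-ball estimate whose constants do not depend on the norm.

**Lemma 6.** *For each $k\ge1$ there are an integer $K\ge2$ and a constant $c>0$ with the following property. Let $Y=\sum_jY_j$ be a finite sum of independent symmetric vectors in a $k$-dimensional real normed space. If $\|Y_j\|\le1$ and $\mathbb E\|Y\|^2\le A^2$, where $A\ge1$, then*
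$$\Pr[\|Y\|\le K]\ge cA^{-k}.$$

**Proof.** By Auerbach's lemma, there are coordinates in which $\|x\|_\infty\le\|x\|\le k\|x\|_\infty$. Put
$$\psi(x)=\prod_{l=1}^k\left(\frac{\sin(x_l/(2k))}{x_l/(2k)}\right)^2,\qquad F=\mathbb E\psi(Y).$$
The function $\psi$ is the characteristic function of a random vector $\xi$ supported in $[-1/k,1/k]^k$. On that cube $|\langle\xi,Y_j\rangle|\le1$, so the characteristic function of $Y$ satisfies
$$\varphi(\xi)=\prod_j\mathbb E\cos\langle\xi,Y_j\rangle\ge0.$$
Consequently, for every $y$,
$$\mathbb E\psi(Y-y)=\mathbb E_\xi\big[\varphi(\xi)e^{-i\langle\xi,y\rangle}\big]\le F .$$
Since $\psi\ge0$ everywhere and $\psi\ge2^{-k}$ on $[-1,1]^k$, every unit cube contains $Y$ with probability at most $2^kF$.

Markov's inequality gives $\Pr[\|Y\|_\infty\le2A]\ge3/4$. This box is covered by at most $(5A)^k$ unit cubes, so $F\ge\frac34(10A)^{-k}$.

The sum of $\sup_Q\psi$ over the unit lattice cubes $Q$ converges. Choose an integer $K_0=K_0(k)\ge2$ so that the cubes outside $[-K_0,K_0]^k$ contribute at most $2^{-k-1}$. Since $\psi\le1$,
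$$F\le\Pr[\|Y\|_\infty\le K_0]+F/2 .$$
The lemma follows with $K=kK_0$. ∎

**Proof of Lemma 5.** Take $K$ from Lemma 6 with $k=H-1$, and set
$$\gamma=\frac{\eta}{2K(H+2+D_H)}.$$

**Reserving columns.** Partition the unit polydisc of $\mathbb C^H$ into $N_0=N_0(H,\gamma)$ cells of $\ell_\infty$-diameter at most $\gamma$. Call a cell *heavy* if it contains at least $K$ columns of $U$. Let $J$ consist of the columns in the other cells, so $|J|\le N:=KN_0$. If no cell is heavy, the claim is immediate.

In each heavy cell $Q$, fix a point $u_Q$ and reserve $K$ columns. Call its remaining columns *free*. Let $Y\in\mathbb R^H$ be the sum of $\operatorname{Re}(z_jU_{\cdot j})$ over all free columns.

**Controlling the free columns.** Each summand of $Y$ lies in the symmetric convex body
$$\mathcal B=\operatorname{conv}\{\operatorname{Re}(\zeta u_Q):Q\text{ heavy},\ |\zeta|\le1\}+\gamma[-1,1]^H .$$
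Give the $(H-1)$-dimensional space $\mathbb R^H/\mathbb R\mathbf1$ the norm whose unit ball is the image of $\mathcal B$. In this norm,
$$\mathbb E\|Y\|^2\le\gamma^{-2}\,\mathbb E\|Y\|_\infty^2\le HA^2/\gamma^2 .$$
By Lemma 6, $Y\in K\mathcal B+\mathbb R\mathbf1$ with probability at least $c'A^{-(H-1)}$, where $c'=c'(H,\eta)>0$. Both $Y$ and $\mathcal B$ are symmetric. Hence, with at least half of this probability,
$$Y\in K\mathcal B-\mathbb R_{\ge0}\mathbf1.\tag{3}$$

**Cancelling the remainder.** Fix free phases satisfying (3). By Carathéodory's theorem, there are a family $\mathcal Q$ of at most $H+1$ heavy cells and numbers $|\zeta_Q|\le K$ such that
$$Y\le\sum_{Q\in\mathcal Q}\operatorname{Re}(\zeta_Qu_Q)+K\gamma\mathbf1 .$$

Every complex number of modulus at most $K$ is a sum of $K$ unit numbers. Indeed, the modulus of such a sum varies continuously from $0$ to $K$, and a common rotation sets its argument.

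For $Q\in\mathcal Q$, choose the reserved phases to sum to $-\zeta_Q$. Their contribution is at most $-\operatorname{Re}(\zeta_Qu_Q)+K\gamma\mathbf1$.

For every other heavy cell, choose the reserved phases to sum to zero. The resulting complex vector $\sum_jz_jU_{\cdot j}$ has $\ell_\infty$-norm at most $K\gamma$. We may still multiply each such cell's phases by a common unit number. By the definition of $D_H$, some choice makes the combined real contribution of these cells at most $D_HK\gamma\mathbf1$.

The total outside $J$ is now at most $(H+2+D_H)K\gamma\mathbf1=(\eta/2)\mathbf1$. There are at most $N$ reserved phases, so moving each by an angle of at most $\eta/(2N)$ keeps the total at most $\eta\mathbf1$. Conditional on any free phases satisfying (3), the required event therefore has probability at least $(\eta/(2\pi N))^N$. Integrating over the free phases proves the lemma. ∎

**Proof of Theorem 2.** Take $R=\kappa_H$ and $\varepsilon$ from (1), and assume $V\ge4Hm^R(3/\varepsilon)^{2R}$. By Lemma 4, at least three quarters of the tokens are isolated in no head.

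**Ranking the key amplitudes.** Define
$$\rho_{h,a,j}=\frac{\#\{b\ne a:\ |k_{h,b,j}|\ge|k_{h,a,j}|\}}{V-1}.$$
The largest distractor bound is at least the average one, so
$$M_h(a)\ge\frac1{V-1}\sum_{b\ne a}\sum_j|q_{h,a,j}||k_{h,b,j}|\ge\sum_j\rho_{h,a,j}\,|w_h(a,a)_j|.\tag{4}$$

Call $(h,j)$ *exceptional* for $a$ if $\rho_{h,a,j}<m^{-1/2}$. Suppose it is exceptional for $n_0\ge1$ tokens. Among them, a token of smallest amplitude has $\rho_{h,a,j}\ge(n_0-1)/(V-1)$. Thus
$$n_0\le1+V/\sqrt m\le2V/\sqrt m.$$
The average token therefore has at most $2H\sqrt m$ exceptional pairs. At least three quarters of the tokens have at most $8H\sqrt m$.

At least half of the tokens have this property and are isolated in no head. Fix one such token, and abbreviate $w_h=w_h(a,a)$ and $M_h=M_h(a)$. Every entry of $w_h$ has modulus at most $T_R(w_h)\le2M_h$. Bounding the exceptional entries directly and the others by (4) gives
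$$\|w_h\|_2^2\le8H\sqrt m\,(2M_h)^2+2\sqrt m\,M_h^2\le36H\sqrt m\,M_h^2 .$$

**Combining the two sets of planes.** Let $U$ have rows $w_h/(2M_h)$, with a zero row when $w_h=0$. It is admissible, and its row norms are at most $A=3\sqrt H\,m^{1/4}$. Apply Lemma 5 with $\eta=\varepsilon/8$ to obtain $J$ and $N$.

Each row of $U$ has $T_R\le1/(2(1-\varepsilon))$. Lemma 3 gives phases on $J$ at which every row's contribution from $J$ is at most
$$\frac{1-2\varepsilon}{2(1-\varepsilon)}\le\frac{1-\varepsilon}2 .$$
With probability at least $(\varepsilon/(8\pi N))^N$, all phases on $J$ are within angle $\varepsilon/(8N)$ of these. This adds at most $\varepsilon/8$ to each row. Independently, with probability at least $cA^{-(H-1)}$, the columns outside $J$ contribute at most $\varepsilon/8$ to each row.

It follows that the open set $\{z:\max_h\operatorname{Re}(Uz)_h<1/2\}$ has measure at least $c_Hm^{-(H-1)/4}$. Token $a$ is buried whenever $z(t)$ lies in this set. Weyl's theorem completes the proof. ∎

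### A.3 Constructions

We use the greedy bound for codes. For $1\le r\le s$, a word in $[p]^s$ agrees in at least $r$ places with at most $\binom srp^{s-r}$ words. Hence there is a code with pairwise agreements at most $r-1$ and
$$|\mathcal C|\ge p^r\Big/\binom sr.\tag{5}$$

**Proof of Theorem 3.**

**Part (a).** Taking $s=1$, $p=m$ and the column of cube roots of unity gives $m$ tokens. The best needle logit is at least $1/2$, and all distractor logits are zero. Here and below, we repeat rows to reach $H$ heads.

Next let $U$ attain $D_H$, padded with zero columns so that its width $s=s(H)$ is at least $\kappa_H$. Multiply $U$ by a unit number chosen so that
$$U_{hl}e^{it\theta_j}\ne1\quad\text{for all }h,l,j\text{ and all integers }t.\tag{6}$$
Only countably many choices are excluded, and $U$ still attains $D_H$.

For $m\ge s$, apply (5) with $p=\lfloor m/s\rfloor$ and $r=\kappa_H$. This gives at least $c_Hm^{\kappa_H}$ tokens. At every distance, some head gives the needle logit at least $D_H$.

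A distractor logit is a sum of at most $\lfloor D_H\rfloor$ terms, each strictly below $1$ by (6). It is therefore strictly below $D_H$. This includes the empty sum, since $D_H\ge1/2$. Decreasing $c_H$ covers $m<s$.

**Part (b).** Put $r=\lfloor\sqrt{H/8}\rfloor$, $s=2r^2$ and $p=\lfloor m/s\rfloor\ge m/(2s)$. The matrix (2) has $8r^2\le H$ rows and guarantees a needle logit of at least $r$. With the code from (5), all distractor logits are at most $r-1$. Since $\binom sr\le(es/r)^r$ and $8e<8^{3/2}$,
$$|\mathcal C|\ge\Big(\frac{pr}{es}\Big)^r\ge\Big(\frac m{8er^3}\Big)^r\ge\Big(\frac m{H^{3/2}}\Big)^r .$$

**Part (c).** By increasing $C_{H,v}$, we may assume that $m$ is large. Choose a prime $p\in[\sqrt m/2,\sqrt m]$ and put $r=\lceil4v\rceil<p$. Use $p$ groups of $p$ planes and the Reed–Solomon code of polynomials of degree at most $r$ over $\mathbb F_p$. It has $p^{r+1}\ge m^v$ words, with pairwise agreements at most $r$.

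Choose disjoint sets $I_1,\dots,I_{H-1}\subseteq[p]$, each of size $s_0=\lfloor p/(H-1)\rfloor$. For $h<H$, let row $h$ of $U$ be the indicator of $I_h$. Let the last row be minus the sum of the others. For each token, the needle logits are
$$X_1,\ \dots,\ X_{H-1},\ -\sum_{h<H}X_h .$$
Under uniform phases, the $X_h$ are independent, and each is a sum of $s_0$ independent cosines of uniform angles.

If the token is not visible, all $H$ logits are at most $r$. This forces $X_h\in[-(H-1)r,r]$ for every $h<H$. By the Berry–Esseen theorem, each of these independent events has probability $O(Hr/\sqrt{s_0})$. Their intersection is a closed set of measure $O_{H,v}(m^{-(H-1)/4})$. Weyl's theorem bounds the upper density of failed distances by this measure. ∎

**Proof of Proposition 1.** Let $\alpha_h$ be the needle's weight in head $h$, with $\alpha_h=0$ if there is no needle. Put $e_h=\|\bar\lambda_h-\lambda(a)\|_1$. Because the labels are binary, $e_h$ is the attention-weighted average Hamming distance from $\lambda(a)$. Thus
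$$1-\alpha_h\le e_h\le L(1-\alpha_h).$$
If the needle is absent or carries $0$, then $\bar y_h\le1-\alpha_h\le e_h$ in every head, so $Y=0$.

If it carries $1$, the unit logit gap gives a head with $1-\alpha_h\le ne^{-\beta}\le1/(2(L+1))$. For that head,
$$\bar y_h-e_h\ge1-(L+1)(1-\alpha_h)\ge\tfrac12 .$$
The other summands of $Y$ are nonnegative. ∎

### A.4 Matching Bounds and Repeated Frequencies

**Proof of Theorem 4.** Part (i) combines Theorems 1 and 3(a).

Deleting tokens preserves visibility. Part (ii) therefore follows from Theorem 3(a) when $v<\kappa_H$, and from Theorems 2 and 3(c) when $v>\kappa_H$.

For (iii), Theorem 1 gives the upper bound. The lower bound follows from $\operatorname{Cap}(m,H)\ge m$ when $H<8$. For $H\ge8$, use Theorem 3(b) and $m/H^{3/2}\ge m^{3\delta/2}$. ∎

**Proof of Theorem 5.** Write $\mu=m/G$, and group the planes into $G$ blocks of equal frequency.

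**Upper bound.** Redefine $w_h(a,b)\in\mathbb C^G$ by summing $q_{h,a,j}\overline{k_{h,b,j}}$ within each block. Define $M_h$, burial and isolation from these vectors. Lemmas 1 and 3 apply unchanged on $\mathbb T^G$.

In the proof of Lemma 4 there are now at most $G^R$ sets of blocks. We choose one phase $\omega_{a,j}$ per block, and the functionals act on a space of real dimension at most $2R\mu$. Taking $R=\kappa_H$ in the proof of Theorem 1 gives
$$\operatorname{Cap}(m,H)\le HG^{\kappa_H}(3/\varepsilon)^{2\kappa_H\mu}\le G^{\kappa_H}e^{C_H\mu}.$$

**Lower bound.** Take $U$ and $s=s(H)$ as in the proof of Theorem 3(a), with (6) satisfied. There is a family of $\lfloor e^{\mu/(64s^2)}\rfloor$ unit vectors in $\mathbb R^\mu$ whose pairwise inner products have modulus at most $1/(4s)$. To see this, draw normalized random sign vectors. Hoeffding's inequality bounds the failure probability of each pair by $2e^{-\mu/(32s^2)}$, and the union bound over pairs is below $1$.

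If $G\ge s$, use the code of Theorem 3(a) to select blocks instead of planes. A token is a codeword together with a vector $u$ from the family. Its key is $u$ in each selected block, and its query is $U_{hl}u$ in the block selected from group $l$.

The needle logits are unchanged. A distractor with the same codeword has logit at most $1/4<D_H$. A distractor with a different codeword contributes at most $\lfloor D_H\rfloor$ terms, each strictly below $1$. Every token is therefore visible at every distance.

If $G<s$, use one block and the column of cube roots of unity, with one token for each $u$. The best needle logit is at least $1/2$, and all distractor logits are at most $1/4$.

In both cases there are at least $c_HG^{\kappa_H}e^{c_H\mu}$ tokens for a sufficiently small $c_H>0$. ∎
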